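\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\clip}[1]{\langle #1\rangle}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}
\newcommand{\btheta}{\bar\theta}

\title{When Does the Cubic Surrogate Have a Local Maximum?\\
A Sharp Threshold for Federated Logistic Regression\\ with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order federated methods replace the pooled log-likelihood by a cubic polynomial and report its local maximizer. We ask how many covariates it takes for that maximizer to disappear. Consider well-specified logistic regression with Gaussian covariates, fixed nonzero signal strength, $K\ge2$ sites of size $n$, total size $N=Kn$, and dimension $(\log N)^2\le p=o(n)$. We prove that the central-server cubic surrogate has a sharp threshold at
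\[
p_*=\frac{3bN}{\{2(K-1)\log N\}^{1/3}},
\]
where $b$ is the mean conditional variance of the response. With probability tending to one, the surrogate has a unique local maximizer if $p\le(1-\epsilon)p_*$ and has none if $p\ge(1+\epsilon)p_*$, although the pooled, local and quadratic estimators all remain consistent. We obtain the corresponding threshold for a third-order Newton step. On both sides of the threshold, maximizing the surrogate over its concavity region recovers the pooled estimator to within $O_P((p/n)^{3/2})$.
\end{abstract}

\section{Introduction}

Institutions that cannot share individual records often fit a joint model by exchanging derivatives of their local log-likelihoods. A coordinator assembles these summaries into a surrogate for the pooled criterion and optimizes it \cite{jordan,jonker}. Because each exchange may require administrative review, it is valuable to obtain as much accuracy as possible from one round.

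Third derivatives offer a way to do so. Zhang \cite{zhangfed} and Montagnani, Coolen and Jonker \cite{montagnani} replace each local criterion by its cubic Taylor polynomial at the local estimator. For a fixed number of parameters, Zhang proves that the resulting surrogate has a local maximizer within $O_P(d^3)$ of the pooled estimator, where $d$ is the distance from the expansion points to that estimator. The quadratic surrogate achieves $O_P(d^2)$. The same paper develops a federated version of the unregularized third-order Newton method. Both procedures rely on the theorem of Ahmadi and Zhang \cite{ahmadi} that a local extremum of a cubic, when there is one, can be found by semidefinite programming.

The available guarantees that there is one are perturbative. They keep the dimension fixed \cite[Theorem 4.2]{zhangfed} or place the expansion point sufficiently close to the optimum \cite[Theorem 3.1]{zhangnewton}, \cite[Theorem 4.11]{cai}. In those regimes the cubic term has a small effect on the curvature. This need not remain true as covariates are added. A single observation contributes order $p^{3/2}$ to the third derivative in the direction of its own covariate vector, which exceeds the order-$n$ curvature of its entire site once $p\gg n^{2/3}$.

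We therefore ask: \emph{for how many covariates does the cubic surrogate have a local maximizer?} For the likelihood itself, the analogous question has a well-known answer. The logistic maximum likelihood estimator ceases to exist when the data become separable, which for Gaussian covariates happens at a critical ratio of dimension to sample size \cite{cover,candessur}; see \cite{chardon,koriyama} for finite-sample bounds and other convex losses. Distributed averaging and one-step estimators have also been studied in growing dimension \cite{rosenblatt,zhou}. These results concern convex objectives. We are not aware of earlier work on the corresponding question for a cubic Taylor model.

We answer it for well-specified logistic regression with Gaussian covariates, fixed nonzero signal strength, equal site sizes and $(\log N)^2\le p=o(n)$. There are three results. First, the central-server surrogate has a sharp existence threshold with an explicit constant. For a fixed number of sites it is of order $N/(\log N)^{1/3}$, far beyond $n^{2/3}$ but asymptotically below the separation threshold. Above it, there is no local maximizer anywhere in $\mathbb R^p$. Second, the same criterion determines whether a third-order Newton step is defined, starting either from a local estimator or from a nearby nonrandom point whose error is nearly orthogonal to the signal. Third, the accuracy of the cubic approximation survives the loss of its local maximizer. Maximizing the cubic over the region where it is concave retains the rate $O_P(d^3)$ throughout our range of $p$, with no additional dimensional or logarithmic factor.

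Section~\ref{sec:prelim} describes the model and the relevant facts about cubics. Section~\ref{sec:methods} specifies the procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Federated statistical setting}

Observations $(x_j,y_j)\in\mathbb R^p\times\{0,1\}$, $j=1,\ldots,N$, are divided among $K$ sites. Site $k$ holds the index set $\mathcal I_k$, and $k(j)$ denotes the site of observation $j$. With $\psi(\eta)=\log(1+e^\eta)$, the local and pooled log-likelihoods are
\[
M^{(k)}(\theta)=\sum_{j\in\mathcal I_k}\{y_jx_j^\top\theta-\psi(x_j^\top\theta)\},
\qquad
M_N(\theta)=\sum_{k=1}^KM^{(k)}(\theta).
\]
Their maximizers are $\htheta^{(k)}$ and $\htheta_N$. Given expansion points $\ttheta_1,\ldots,\ttheta_K$, the degree-$r$ surrogate is
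\begin{equation}\label{eq:surrogate}
M_{N,r}(\theta)=\sum_{k=1}^K\sum_{l=1}^r\frac1{l!}D^lM^{(k)}(\ttheta_k)\bigl[(\theta-\ttheta_k)^{\otimes l}\bigr].
\end{equation}

\subsection{Cubic models and their concavity regions}

The Hessian of $M_{N,3}$ is affine in $\theta$, so the \emph{concavity region}
\[
\mathcal S=\{\theta:\nabla^2M_{N,3}(\theta)\preceq0\}
\]
is closed and convex. Following \cite{ahmadi}, a \emph{second-order point} is a critical point that lies in $\mathcal S$. Every local maximizer is a second-order point.

We call a maximizer of $M_{N,3}$ over $\mathcal S$ a \emph{restricted maximizer}. Finding one is a convex problem, studied in \cite{ahmadi} and proposed in \cite{zhangnewton} for use when the cubic has no local optimum. Given an interior point, it can be solved by path following \cite{zhangipm}. The first numerical safeguard in \cite{zhangfed} is a semidefinite relaxation of this problem. Our results concern the problem itself.

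\section{Third-Order Methods for Federated Inference}\label{sec:methods}

We consider three choices of expansion points in \eqref{eq:surrogate}. The first is the single-round central-server procedure of \cite{zhangfed,montagnani}. The other two use a common expansion point, so that a local maximizer of $M_{N,3}$ is the next iterate of the third-order Newton method.

\begin{description}
\item[Scheme S (single round).] There are $K\ge2$ sites, and $\ttheta_k=\htheta^{(k)}$.
\item[Scheme N1 (Newton step from a local estimator).] There are $K\ge2$ sites, and $\ttheta_k=\htheta^{(1)}$ for all $k$.
\item[Scheme N0 (Newton step from a nonrandom point).] All sites expand at a nonrandom $\ttheta$. The division into sites is then irrelevant, and we set $K=1$.
\end{description}

\section{Statistical Theory}\label{sec:theory}

Limits are taken as $N\to\infty$. The dimension, the number of sites and the model parameters may vary with $N$, subject to the following conditions. We write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

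\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item The observations are independent, $x_j\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $P(y_j=1\mid x_j)=\psi'(x_j^\top\theta_0)$. The signal strength $\gamma=\|\theta_0\|_\Sigma\in(0,\infty)$ is fixed.
\item Each site has $n=N/K$ observations, $p\ge(\log N)^2$, and $p/n\to0$.
\item In Scheme N0, $\rho=\|\ttheta-\theta_0\|_\Sigma\to0$ and $\theta_0^\top\Sigma(\ttheta-\theta_0)=o(\rho+\sqrt{p/N})$.
\end{enumerate}

Let $Z$ be standard normal and define the nonrandom quantities
\begin{equation}\label{eq:parameters}
b=E\psi''(\gamma Z),\qquad
\tau=\frac p{bN},\qquad
d^2=\begin{cases}(K-1)\tau&\text{in Schemes S and N1},\\ \rho^2+\tau&\text{in Scheme N0}.\end{cases}
\end{equation}
The next lemma identifies $d$ with the expansion-point discrepancy used in \cite{zhangfed}.

\begin{lem}[Expansion-point discrepancy]\label{lem:discrepancy}
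Under Conditions C1--C3, the pooled and local estimators exist with probability tending to one. In each scheme, uniformly in $k$,
\[
\|\htheta_N-\theta_0\|_\Sigma=(1+o_P(1))\sqrt\tau,
\qquad
\|\ttheta_k-\htheta_N\|_\Sigma=(1+o_P(1))\,d.
\]
\end{lem}

\subsection{Existence and approximation to pooled-data inference}

\begin{theorem}[Existence threshold]\label{thm:threshold}
Suppose Conditions C1--C3 hold, consider any of the three schemes, and let
\[
\Lambda=\frac{\tau d\sqrt{2\log N}}{3\sqrt3}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\limsup\Lambda<1$, then with probability tending to one $M_{N,3}$ has exactly one second-order point, and it is a strict local maximizer.
\item If $\liminf\Lambda>1$, then with probability tending to one $M_{N,3}$ has no second-order point in $\mathbb R^p$, and hence no local maximizer.
\end{enumerate}
\end{theorem}

\begin{theorem}[Approximation on both sides of the threshold]\label{thm:accuracy}
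Suppose Conditions C1--C3 hold and consider any of the three schemes, with no assumption on $\Lambda$. With probability tending to one a restricted maximizer exists. Uniformly over all restricted maximizers $\check\theta_{N,3}$,
\[
\|\check\theta_{N,3}-\htheta_N\|_\Sigma=O_P(d^3).
\]
With probability tending to one, $\check\theta_{N,3}$ is the local maximizer in case (a) of Theorem~\ref{thm:threshold}, and $\nabla^2M_{N,3}(\check\theta_{N,3})$ is singular in case (b). The quadratic surrogate $M_{N,2}$ is strictly concave with probability tending to one, and its maximizer is within $O_P(d^2)$ of $\htheta_N$.
\end{theorem}

The constant in $\Lambda$ has a short informal explanation. Let $u$ be the change in one observation's linear predictor between its expansion point and the surrogate estimator. Let $g$ be the same quantity when that observation is left out of the fit. Then $g$ is approximately $N(0,d^2)$, and reinserting the observation gives
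\begin{equation}\label{eq:heuristic}
u+\tfrac12\tau\psi'''(\eta)u^2\approx g,
\end{equation}
where $\eta$ is its linear predictor at the expansion point. The maximum of $|\psi'''|$ is $1/(6\sqrt3)$. Thus \eqref{eq:heuristic} can fail to have a real root once $|g|$ exceeds $3\sqrt3/\tau$. The largest of the $N$ values of $|g|$ is about $d\sqrt{2\log N}$, and $\Lambda$ is the ratio of this number to $3\sqrt3/\tau$.

Leave-one-out equations of this kind were developed for convex M-estimation in \cite{elkaroui,surchen}. We apply that method to a clipped version of the cubic, which proves part (a). Part (b) needs a further argument, because a hypothetical local maximizer could have a nearly singular Hessian and need not be stable under deletion. We first confine every second-order point to a very small ball. We then construct one direction in which the derivative cannot vanish at any such point.

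\begin{cor}[Critical dimension]\label{cor:dimension}
Suppose Conditions C1 and C2 hold, consider Scheme S or N1, fix $\epsilon>0$, and let
\[
p_*=\frac{3bN}{\{2(K-1)\log N\}^{1/3}}.
\]
The probability that $M_{N,3}$ has a local maximizer tends to one if $p\le(1-\epsilon)p_*$ and to zero if $p\ge(1+\epsilon)p_*$. In either case, restricted maximizers are within $O_P((p/n)^{3/2})$ of $\htheta_N$. This distance is $o_P(\|\htheta_N-\theta_0\|_\Sigma)$ whenever $K=o(n^2/p^2)$.
\end{cor}

Indeed, in these schemes $\Lambda^2=(p/p_*)^3$ and $d^2\asymp p/n$. Both cases occur within C2 when $K=o(\sqrt{\log N})$, since then $p_*=o(n)$. If $K$ is at least a constant multiple of $\sqrt{\log N}$, the local maximizer exists throughout the range of C2. Table~\ref{tab:summary} collects the conclusions.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Surrogate&Estimator&$p\le(1-\epsilon)p_*$&$p\ge(1+\epsilon)p_*$\\
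\midrule
Quadratic&Maximizer&$O_P(p/n)$&$O_P(p/n)$\\
Cubic&Local maximizer&$O_P((p/n)^{3/2})$&does not exist\\
Cubic&Restricted maximizer&$O_P((p/n)^{3/2})$&$O_P((p/n)^{3/2})$\\
\bottomrule
\end{tabular}
\caption{Distance to the pooled estimator in Schemes S and N1 under Conditions C1 and C2. Existence and nonexistence hold with probability tending to one.}
\label{tab:summary}
\end{table}

\subsection{The range of a third-order Newton step}

\begin{cor}[Critical radius]\label{cor:radius}
Suppose Conditions C1--C3 hold in Scheme N0 and $p=o(N/(\log N)^{1/3})$. Fix $\epsilon>0$ and let
\[
\rho_*=\frac{3\sqrt3\,bN}{p\sqrt{2\log N}}.
\]
The probability that the unregularized third-order Newton step from $\ttheta$ is defined tends to one if $\rho\le(1-\epsilon)\rho_*$ and to zero if $\rho\ge(1+\epsilon)\rho_*$.
\end{cor}

Here $\Lambda^2=(\rho^2+\tau)/\rho_*^2=(\rho/\rho_*)^2+o(1)$. The radius $\rho_*$ tends to zero when $p\gg N/\sqrt{\log N}$. There are then starting points converging to $\theta_0$ at which the third-order step is undefined. At the same points, Theorem~\ref{thm:accuracy} shows that the classical Newton step reduces the distance to $\htheta_N$ from about $d$ to $O_P(d^2)$.

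\section{Conclusion}\label{sec:conclusion}

In the Gaussian logistic model, the existence of a local maximizer of the cubic surrogate is decided by a vanishing fraction of the observations. The maximizer keeps its fixed-dimensional rate up to the threshold, and restricting the cubic to its concavity region preserves that rate beyond it. The surrogate Hessian at the restricted maximizer is then singular, so it cannot be inverted to obtain standard errors.

The results are asymptotic, and we report no simulations. Since $(\log N)^{1/3}$ grows slowly, $p_*$ should not be read as a finite-sample prediction. Near the threshold a third-derivative tensor also has more entries than the data. For federated studies that transmit this tensor, the relevant conclusion is therefore the positive one. The negative conclusion describes a limit of the unregularized cubic model, however its derivatives are stored.

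We have not treated the leading-site surrogate, which is not a polynomial, or the calibrated estimators of \cite{zhangfed}. The critical window $\Lambda\to1$, the proportional regime and non-Gaussian covariates also remain open.

\appendix

\section{Proofs of the Existence and Approximation Results}\label{sec:proofs}

\subsection{Notation and deterministic facts}

Replacing $x_j$ by $\Sigma^{-1/2}x_j$ and $\theta$ by $\Sigma^{1/2}\theta$, we may take $\Sigma=I$. Unmarked norms are Euclidean or operator norms. Positive constants $c,C$ may change from line to line and do not depend on $N$, which is always taken sufficiently large. We abbreviate ``with probability tending to one'' by ``w.h.p.'' Once an event has been shown to hold w.h.p., we work on it. On these events all $O(\cdot)$ and $o(\cdot)$ bounds are nonrandom and uniform over the indices, sets and matrices concerned.

Put $\kappa=p/n$. Since $b\le1/4$, every scheme satisfies
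\[
\max(\kappa,\tau)\le d^2\to0.
\]
The first four derivatives of $\psi$ are bounded and $0<\psi''\le1/4$. From $\psi'''=\psi'(1-\psi')(1-2\psi')$ we obtain
\[
c_\star:=\max|\psi'''|=\frac1{6\sqrt3}=\psi'''(\eta_\star),\qquad\eta_\star=-\log(2+\sqrt3).
\]
Define
\[
G=\frac1{2c_\star\tau}=\frac{3\sqrt3}\tau,\qquad\text{so that}\qquad\Lambda=\frac{d\sqrt{2\log N}}G.
\]
We minimize $F=-M_{N,3}$. Let $\eta_j=x_j^\top\ttheta_{k(j)}$, $u_j(\theta)=x_j^\top\theta-\eta_j$, and
\[
q_j(u)=\psi'(\eta_j)-y_j+\psi''(\eta_j)u+\tfrac12\psi'''(\eta_j)u^2.
\]
Then
\[
\nabla F(\theta)=\sum_jq_j(u_j(\theta))x_j,\qquad
\nabla^2F(\theta)=\sum_jq_j'(u_j(\theta))x_jx_j^\top.
\]

The next lemma uses the averaged-Hessian identity for cubics, as in \cite[proof of Theorem 3.2]{zhangnewton} and \cite{zhangfed}.

\begin{lem}\label{lem:cubic}
Suppose $\nabla^2F(\theta_1)\succeq\lambda I$ with $\lambda>0$. Then $F$ attains its minimum over $\mathcal S$. Every such minimizer, and every second-order point, is within $2\|\nabla F(\theta_1)\|/\lambda$ of $\theta_1$.
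\end{lem}

\begin{proof}
For $\theta=\theta_1+\Delta\in\mathcal S$, the fact that the Hessian is affine gives
\begin{align*}
F(\theta)-F(\theta_1)&=\nabla F(\theta_1)^\top\Delta+\Delta^\top\{\tfrac13\nabla^2F(\theta_1)+\tfrac16\nabla^2F(\theta)\}\Delta,\\
\{\nabla F(\theta)-\nabla F(\theta_1)\}^\top\Delta&=\tfrac12\Delta^\top\{\nabla^2F(\theta_1)+\nabla^2F(\theta)\}\Delta\ge\tfrac\lambda2\|\Delta\|^2.
\end{align*}
By the first line, $F$ is coercive on the closed set $\mathcal S$. At a minimizer over this convex set, or at a second-order point, $\nabla F(\theta)^\top\Delta\le0$. The second line then gives the bound.
\end{proof}

We also use the following standard fact.

\smallskip\noindent
\textbf{(SC)} Suppose a continuously differentiable function is $\lambda$-strongly convex on a closed ball of radius $R$, and its gradient at the center has norm less than $\lambda R$. Then it has exactly one critical point in the ball. The distance from any point of the ball to this critical point is at most the norm of the gradient at that point divided by $\lambda$.

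\subsection{Uniform bounds for the design}

Let $X$ have rows $x_j^\top$, and let $X_S$ consist of the rows indexed by $S$. A \emph{sample} $\mathcal I$ is one of $\mathcal I_1,\ldots,\mathcal I_K$ or $\{1,\ldots,N\}$, and $n'$ denotes its size. The function $h_{n'}(s)=s\log(en'/s)$, with $h_{n'}(0)=0$, is increasing and concave on $[0,n']$. Write $h=h_N$ and $\nu=\theta_0/\gamma$. The information matrix is
\[
I_0=E\psi''(x_1^\top\theta_0)x_1x_1^\top=b(I-\nu\nu^\top)+b'\nu\nu^\top,
\qquad b'=E\psi''(\gamma Z)Z^2>0.
\]

\begin{lem}\label{lem:design}
The following hold w.h.p.
\begin{enumerate}[label=(\roman*)]
\item For every nonempty $S$, all eigenvalues of $(X_SX_S^\top)^{1/2}$ are within $3\sqrt{h(|S|)}$ of $\sqrt p$, and $\|X_S\nu\|\le3\sqrt{h(|S|)}$.
\item For every sample $\mathcal I$ and every $w\in\mathbb R^{\mathcal I}$,
\begin{equation}\label{eq:weights}
\Bigl\|\sum_{j\in\mathcal I}w_jx_jx_j^\top\Bigr\|\le C\bigl(p\|w\|_\infty+\sqrt{n'}\|w\|\bigr).
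\end{equation}
\item For every sample, $\|\sum_{j\in\mathcal I}\psi''(x_j^\top\theta_0)x_jx_j^\top-n'I_0\|\le C\sqrt{n'p}$.
\end{enumerate}
In particular, $\|x_j\|^2\le Cp$, $\|X_{\mathcal I}\|^2\le Cn'$, and $\|X_S\|\le4\sqrt p$ whenever $h(|S|)\le p$.
\end{lem}

\begin{proof}
For fixed $S$ of size $s$, the eigenvalues in (i) are within $\sqrt s+r$ of $\sqrt p$ except with probability $2e^{-r^2/2}$ \cite[Corollary 5.35]{vershynin}. By Gaussian concentration, $\|X_S\nu\|\le\sqrt s+r$ except with probability $e^{-r^2/2}$. Take $r=2\sqrt{h(s)}$. There are at most $e^{h(s)}$ sets of size $s$, and $h(s)\ge\max(s,\log N)$. The total failure probability is at most $3\sum_{s\ge1}e^{-h(s)}\to0$.

Within a sample take instead $r=\sqrt p+2\sqrt{h_{n'}(s)}$. Except with probability $C(K+1)e^{-p/2}\to0$, we obtain $\|X_S\|^2\le C\{p+h_{n'}(|S|)\}$ for all samples $\mathcal I$ and all $S\subseteq\mathcal I$. The set $S_r=\{j:|w_j|>r\}$ has size at most $\min(n',\|w\|^2/r^2)$. The left side of \eqref{eq:weights} is therefore at most
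\[
\int_0^{\|w\|_\infty}\|X_{S_r}\|^2\,dr
\le Cp\|w\|_\infty+C\int_0^\infty h_{n'}\bigl(\min(n',\|w\|^2/r^2)\bigr)\,dr,
\]
and the last integral equals $4\sqrt{n'}\|w\|$.

The empirical second-moment matrix of $n'\ge p$ independent copies of a sub-Gaussian vector in $\mathbb R^p$ is within $C\sqrt{p/n'}$ of its mean, except with probability $2e^{-p}$ \cite[Remark 5.40]{vershynin}. Here $C$ depends only on the sub-Gaussian norm. Applying this to $\psi''(x_j^\top\theta_0)^{1/2}x_j$ in each sample proves (iii).
\end{proof}

Given constants $C_1$ and $\delta_1\in(0,1)$, call
\[
H=\sum_{j=1}^N\{\psi''(x_j^\top\theta_0)+w_j\}x_jx_j^\top
\]
\emph{admissible} if $\|w\|\le C_1d\sqrt N$ and $\|w\|_\infty\le(1-\delta_1)/\tau$. The weights may depend on the data in any way. Averages of admissible matrices are admissible.

\begin{lem}\label{lem:admissible}
Every admissible matrix satisfies $cNI\preceq H\preceq CNI$. If in addition $|w_i|\le1$, then $x_i^\top H^{-1}x_i=(1+o(1))\tau$.
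\end{lem}

\begin{proof}
Fix an index $i$. Let $S=\{j:|w_j|>\sqrt d/\tau\}$ and $S'=S\cup\{i\}$. Then $|S|\le CNd\tau^2$, so
\[
h(|S'|)\le Cpd\tau\log\{1/(d\tau)\}+\log(eN)=o(p).
\]
By \eqref{eq:weights}, the weights $w_j$ outside $S$ contribute at most $C(p\sqrt d/\tau+Nd)=o(N)$ to $H$. Put $Y=X_{S'}(NI_0)^{-1/2}$ and $W=\operatorname{diag}(w_j1\{j\in S\})_{j\in S'}$. Lemma~\ref{lem:design}(i) and the formula for $I_0$ give $\|YY^\top-\tau I\|=o(\tau)$. By Lemma~\ref{lem:design}(iii),
\[
\widetilde H:=(NI_0)^{-1/2}H(NI_0)^{-1/2}=I+Y^\top WY+o(1)
\]
in operator norm. Since $\|Y^\top WY\|\le1-\delta_1+o(1)$, the first claim follows.

If $|w_i|\le1$, then $i\notin S$, so $W$ annihilates the coordinate vector $\mathbf e_i$. The vector $a=(NI_0)^{-1/2}x_i=Y^\top\mathbf e_i$ satisfies $\|a\|^2=(1+o(1))\tau$ and $\|Ya-\tau\mathbf e_i\|=o(\tau)$. Hence $\|Y^\top WYa\|=o(\|a\|)$. It follows that $\|\widetilde Ha-a\|=o(\|a\|)$, and therefore $\|\widetilde H^{-1}a-a\|=o(\|a\|)$. Finally, $x_i^\top H^{-1}x_i=a^\top\widetilde H^{-1}a$.
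\end{proof}

\subsection{The pooled and local estimators}

A superscript $-A$ means that a quantity is recomputed after deleting the observations in $A$, including from the computation of the expansion points. We write $-i$ for $-\{i\}$. An estimator that is not uniquely defined is set to $\theta_0$. Thus an estimator with superscript $-A$ is always a function of the observations outside $A$.

The following lemma contains Lemma~\ref{lem:discrepancy}. We write $\htheta_{\mathcal I}$ for the maximum likelihood estimator of a sample.

\begin{lem}\label{lem:mle}
W.h.p., for every sample and every $A$ with $h(|A|)\le p$, the estimator $\htheta_{\mathcal I}^{-A}$ exists, and
\begin{equation}\label{eq:mle}
\|\htheta_{\mathcal I}^{-A}-\theta_0\|\le C\sqrt{p/n'},\qquad
\|\htheta_{\mathcal I}^{-A}-\htheta_{\mathcal I}\|\le C\sqrt{p|A|}/n'.
\end{equation}
Moreover, $\|\htheta_N-\theta_0\|=(1+o(1))\sqrt\tau$, and for all $k$,
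\begin{equation}\label{eq:displacement}
\|\ttheta_k-\htheta_N\|=(1+o(1))d,\qquad\nu^\top(\ttheta_k-\htheta_N)=o(d).
\end{equation}
\end{lem}

\begin{proof}
Let $\varepsilon_j=y_j-\psi'(x_j^\top\theta_0)$, so that $E\varepsilon_j^2=b$, and let $U_\alpha=\sum_j\alpha_j\varepsilon_jx_j$. We use the coefficient vectors $\alpha=\mathbf 1_{\mathcal I}/n'$ and, when $K\ge2$, $\alpha=\mathbf 1_{\mathcal I_k}/n-\mathbf 1/N$. There are at most $2K+1$ of them, and each satisfies $\|\alpha\|_\infty^2\le2\|\alpha\|^2/n$.

Given all $(x_j^\top\nu,y_j)$, the component of $U_\alpha$ orthogonal to $\nu$ is Gaussian with covariance $(\sum_j\alpha_j^2\varepsilon_j^2)I_{p-1}$. The variable $\nu^\top U_\alpha$ is centered and sub-Gaussian with parameter $C\|\alpha\|$. Apply Hoeffding's inequality to $\sum_j\alpha_j^2\varepsilon_j^2$, chi-square concentration, and a union bound, noting that $\log N=o(p)$. W.h.p., for all these $\alpha$,
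\begin{equation}\label{eq:scores}
\|I_0^{-1}U_\alpha\|^2=(1+o(1))p\|\alpha\|^2/b,\qquad
\nu^\top I_0^{-1}U_\alpha=o(\sqrt p\,\|\alpha\|).
\end{equation}

Consider the negative log-likelihood of $\mathcal I\setminus A$ on the ball $\|\theta-\theta_0\|\le C'\sqrt{p/n'}$. Its Hessian weights, taken to be zero on $A$, differ from $\psi''(x_j^\top\theta_0)$ by a vector $w$ with
\[
\|w\|_\infty\le\tfrac14,\qquad\|w\|\le\|X_{\mathcal I}(\theta-\theta_0)\|+\sqrt{|A|}=O(\sqrt p).
\]
By Lemma~\ref{lem:design}, its Hessian is $n'I_0+O(\sqrt{n'p})$ on this ball. Its gradient at $\theta_0$ has norm at most $C\sqrt{n'p}+4\sqrt{p|A|}\le C\sqrt{n'p}$. For a sufficiently large constant $C'$, (SC) gives existence and the first bound in \eqref{eq:mle}. Its gradient at $\htheta_{\mathcal I}$ has norm at most $4\sqrt{p|A|}$, which gives the second.

For $A=\emptyset$, the Hessian estimate also gives
\[
\htheta_{\mathcal I}-\theta_0=I_0^{-1}U_{\mathbf 1_{\mathcal I}/n'}+O(p/n').
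\]
Together with \eqref{eq:scores}, this proves the statement about $\htheta_N$. It also proves \eqref{eq:displacement} in Schemes S and N1, because $\|\mathbf 1_{\mathcal I_k}/n-\mathbf 1/N\|^2=(K-1)/N$. In Scheme N0, a variance calculation shows that $(\ttheta-\theta_0)^\top(\htheta_N-\theta_0)=O_P(\rho/\sqrt N+\rho\tau)=o_P(d^2)$. Expanding the squared distance and using C3 proves \eqref{eq:displacement} there as well.
\end{proof}

\subsection{A clipped surrogate}

Fix $\delta\in(0,1)$ and define
\[
L=\min\{2(1-\delta)G,\sqrt{\log N}\},\qquad\clip u=\max\{-L,\min(u,L)\}.
\]
Then $L\to\infty$ and $\tau c_\star L\le1-\delta$. The clipped score is
\[
\Phi(\theta)=\sum_jq_j(\clip{u_j(\theta)})x_j.
\]
It is the gradient of a continuously differentiable function. Call $A$ \emph{small} if it lies in one site, $h(|A|)\le p$, and $L^2\sqrt{p|A|}/n\le d^2$. The empty set is small. So is each singleton, since $L^2\le\log N\le\sqrt p$. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le3d\}$.

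\begin{lem}\label{lem:clipped}
W.h.p., for every small $A$ the map $\Phi^{-A}$ has a unique zero $\btheta^{-A}$ in $\mathcal B$. Writing $\btheta=\btheta^{-\emptyset}$, we have
\begin{equation}\label{eq:clipped}
\|\btheta-\htheta_N\|=O_P(d^3),\qquad
\|\btheta^{-A}-\btheta\|\le CL^2\sqrt{p|A|}/n.
\end{equation}
Put $\bar u_i=u_i(\btheta)$, $v_i=\clip{\bar u_i}$, $z_i=\btheta^{-i}-\ttheta_{k(i)}^{-i}$ and $g_i=x_i^\top z_i$. Then $z_i$ is independent of $x_i$, and w.h.p., for all $i$,
\begin{equation}\label{eq:loo}
\|z_i\|=(1+o(1))d,\qquad\bar u_i+\tau q_i(v_i)=g_i+o(L).
\end{equation}
\end{lem}

\begin{proof}
\emph{Curvature.} Increments of $\Phi^{-A}$ along a segment are obtained by integrating
\[
H^{-A}(\theta)=\sum_{j\notin A}\bigl\{\psi''(\eta_j^{-A})+\psi'''(\eta_j^{-A})u_j^{-A}(\theta)\bigr\}
1\{|u_j^{-A}(\theta)|<L\}\,x_jx_j^\top.
\]
The deviations $w_j$ of these weights from $\psi''(x_j^\top\theta_0)$ satisfy
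\begin{equation}\label{eq:wbound}
|w_j|\le c_\star L+\tfrac14,\qquad
|w_j|\le C\bigl(|\eta_j^{-A}-x_j^\top\theta_0|+|u_j^{-A}(\theta)|\bigr)+1\{j\in A\}.
\end{equation}
The first bound is at most $(1-\delta/2)/\tau$. Each $\ttheta_k^{-A}$ is within $Cd$ of $\theta_0$, each $\|X_{\mathcal I_k}\|^2\le Cn$, and $|A|\le p\le Nd^2$. Summing site by site, the second bound gives $\|w\|\le Cd\sqrt N$ for $\theta\in\mathcal B$. Thus $H^{-A}(\theta)$ is admissible on $\mathcal B$, and $\Phi^{-A}$ is the gradient of a $cN$-strongly convex function there.

\emph{The full data.} Write $q_j(\clip{u_j(\theta)})=f(x_j^\top\theta,\eta_j)-y_j$, where
\[
f(\ell,\eta)=\psi'(\eta)+\psi''(\eta)\clip{\ell-\eta}+\tfrac12\psi'''(\eta)\clip{\ell-\eta}^2.
\]
For $|\ell-\eta|<L$ we have $\partial_\eta f=\frac12\psi''''(\eta)(\ell-\eta)^2$. For $|\ell-\eta|>L$, both $f$ and $\partial_\eta f$ are $O(L^2)$. Hence $f$ is Lipschitz in $\eta$. Using Taylor's theorem for the first inequality, we obtain
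\begin{equation}\label{eq:f}
|f(\ell,\eta)-\psi'(\ell)|\le C|\ell-\eta|^3,\qquad
|\partial_\eta f(\ell,\eta)|\le C\clip{\ell-\eta}^2\quad\text{for a.e. }\eta.
\end{equation}
By \eqref{eq:mle},
\[
u_j(\htheta_N)=x_j^\top(\htheta_N^{-j}-\ttheta_{k(j)}^{-j})+O(\kappa).
\]
The vector in parentheses is independent of $x_j$ and, on our events, has norm at most $2d$. Taking Gaussian moments on the event that this norm bound holds gives
\begin{equation}\label{eq:moments}
\sum_j|u_j(\htheta_N)|^l=O_P(Nd^l),\qquad l=4,6.
\end{equation}
The pooled score vanishes at $\htheta_N$. By \eqref{eq:f},
\[
\|\Phi(\htheta_N)\|\le C\|X\|\Bigl(\sum_ju_j(\htheta_N)^6\Bigr)^{1/2}=O_P(Nd^3).
\]
Apply (SC) on the ball of radius $d$ around $\htheta_N$, which lies in $\mathcal B$. This gives $\btheta$ and the first part of \eqref{eq:clipped}. In particular, $\|\btheta-\htheta_N\|\le d^2$ w.h.p.

\emph{Deletion.} Let $A$ be small. In each scheme, the nonzero vectors among $\ttheta_k-\ttheta_k^{-A}$ all equal a single vector $D$, and $\|D\|\le C\sqrt{p|A|}/n$. Consequently,
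\begin{equation}\label{eq:deletion}
0=\Phi(\btheta)=\Phi^{-A}(\btheta)+\sum_{j\in A}q_j(v_j)x_j+R_A,
\qquad R_A=\sum_{j\notin A}\chi_jx_jx_j^\top D.
\end{equation}
Here $\chi_j$ is a difference quotient of $f$ in its second argument, taken to be zero if $\eta_j$ does not move. By \eqref{eq:f},
\[
|\chi_j|\le CL\min\{L,\ |u_j(\btheta)|+|u_j^{-A}(\btheta)|\}.
\]
Thus $\|\chi\|_\infty\le CL^2$ and $\|\chi\|\le CLd\sqrt N$. Since $pL\le CN$, \eqref{eq:weights} gives
\begin{equation}\label{eq:remainder}
\|R_A\|\le C(pL^2+NLd)\|D\|\le CNL\sqrt{p|A|}/n.
\end{equation}
The sum over $A$ in \eqref{eq:deletion} has norm at most $CL^2\sqrt{p|A|}$. Therefore $\|\Phi^{-A}(\btheta)\|\le CNL^2\sqrt{p|A|}/n\le CNd^2$. Applying (SC) on the ball of radius $d$ around $\btheta$ gives $\btheta^{-A}$ and the second part of \eqref{eq:clipped}. Uniqueness in $\mathcal B$ follows from strong convexity. The estimate for $\|z_i\|$ now follows from \eqref{eq:mle} and \eqref{eq:displacement}.

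\emph{One observation.} We have $\Phi^{-i}(\btheta)=H(\btheta-\btheta^{-i})$, where $H$ is an average of matrices $H^{-i}(\theta)$. It is admissible and has $|w_i|\le1/4$. Multiply \eqref{eq:deletion} by $x_i^\top H^{-1}$. Lemma~\ref{lem:admissible} and \eqref{eq:remainder} give
\[
x_i^\top(\btheta-\btheta^{-i})+(1+o(1))\tau q_i(v_i)=O(\kappa L).
\]
Also $x_i^\top(\ttheta_{k(i)}-\ttheta_{k(i)}^{-i})=O(\kappa)$ and $\tau|q_i(v_i)|\le C\tau L^2\le CL$. This proves \eqref{eq:loo}.
\end{proof}

More precisely, $\tau|q_i(v_i)|\le\frac12\tau c_\star L^2+o(L)$. Hence \eqref{eq:loo} implies
\begin{equation}\label{eq:excess}
|\bar u_i|-L\le|g_i|-L_0+o(L),\qquad L_0=L-\frac{L^2}{4G}.
\end{equation}
We always have $L_0\ge L/2$. If $L=2(1-\delta)G$, then $L_0=(1-\delta^2)G$.

\subsection{Existence below the threshold}\label{app:existence}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Choose $\delta,\epsilon>0$ with $(1+\epsilon)\limsup\Lambda<1-\delta^2$. Given $z_i$, the variable $g_i$ is $N(0,\|z_i\|^2)$. A union bound over the events
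\[
\{|g_i|>(1+\epsilon)d\sqrt{2\log N},\ \|z_i\|\le(1+\epsilon/2)d\}
\]
shows that w.h.p.
\[
\max_i|g_i|\le(1+\epsilon)d\sqrt{2\log N}=(1+\epsilon)\Lambda G.
\]
If $L=2(1-\delta)G$, this is at most $L_0-cL$. If $L=\sqrt{\log N}$, it is $o(L)$. In both cases \eqref{eq:excess} gives $|\bar u_i|<L$ for all $i$. No coordinate is clipped, so $\nabla F(\btheta)=\Phi(\btheta)=0$ and $\nabla^2F(\btheta)=H^{-\emptyset}(\btheta)\succeq cNI$. Thus $\btheta$ is a strict local maximizer of $M_{N,3}$. By Lemma~\ref{lem:cubic}, it is the only second-order point and the only restricted maximizer.
\end{proof}

\subsection{Convergence rate of the restricted maximizer}\label{app:localization}

In this subsection and the next, suppose $\Lambda\ge1/2$ and take $\delta=1/4$. Define
\[
t=\frac Gd=\frac{3\sqrt3}{\tau d}=\frac{\sqrt{2\log N}}\Lambda,\qquad
\omega=e^{-t^2/2},\qquad m=N\omega^{3/4}.
\]
Then $t\to\infty$ and $t^2\le8\log N$. Since $G=td=o(\sqrt{\log N})$, we have $L=3G/2$ and $L_0=15G/16$. Each of $L$, $K$, $1/d$ and $N/p$ is at most $t$. We write $\alpha\lesssim\beta$ if $\alpha\le t^C\beta$ for some constant $C$. Note that $t^C\omega^c\to0$ for all fixed $c,C>0$.

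Let $\xi_i=\bar u_i-v_i$ be the amount removed by clipping. By \eqref{eq:excess}, $|\xi_i|\le(|g_i|-0.9G)_+$. Because $(0.9/1.01)^2>0.79$,
\[
E\bigl[(|g_i|-0.9G)_+^l\,1\{\|z_i\|\le1.01d\}\bigr]\le C\omega^{0.79},\qquad l=1,2.
\]
Markov's inequality gives, w.h.p.,
\begin{equation}\label{eq:xi}
\|\xi\|_1+\|\xi\|^2\le m.
\end{equation}

The Hessian of $F$ at $\btheta$ may now be indefinite. To find a nearby point where it is positive definite, we use the block decomposition of \cite{crt}. Its dual form is a Kashin-type representation, in the spirit of \cite{lyubarskii}.

\begin{lem}\label{lem:spreading}
Every $\mu\in\mathbb R^N$ satisfies
\begin{equation}\label{eq:nsp}
\|\mu\|\lesssim(\|X^\top\mu\|+\|\mu\|_1)/\sqrt N.
\end{equation}
Every $\mu\in\mathbb R^N$ can also be written as $\mu=Xa+r$ with $\|a\|+\|r\|_\infty\lesssim\|\mu\|/\sqrt N$.
\end{lem}

\begin{proof}
Let $s=\lfloor N/t^2\rfloor$. Then $h(s)=o(N/t)=o(p)$. By Lemma~\ref{lem:design}(i), the singular values of $X_S$ lie in $[\sqrt p/2,2\sqrt p]$ for $1\le|S|\le s$. Sort the coordinates of $\mu$ by decreasing magnitude and divide them into consecutive blocks $S_0,S_1,\ldots$ of size $s$, the last possibly smaller. Then $\sum_{l\ge1}\|\mu_{S_l}\|\le\|\mu\|_1/\sqrt s$, and
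\[
\tfrac12\sqrt p\,\|\mu_{S_0}\|\le\|X^\top\mu\|+2\sqrt p\,\|\mu\|_1/\sqrt s.
\]
Hence $\|\mu\|\le2\|X^\top\mu\|/\sqrt p+5\|\mu\|_1/\sqrt s$, which implies \eqref{eq:nsp}. The right side is the support function of the compact convex set
\[
\{Xa+r:\|a\|\le2/\sqrt p,\ \|r\|_\infty\le5/\sqrt s\}.
\]
This set therefore contains the Euclidean unit ball, and the second claim follows by scaling.
\end{proof}

\begin{lem}\label{lem:localization}
W.h.p., a restricted maximizer exists, and every restricted maximizer or second-order point $\theta^*$ satisfies
\[
\|\theta^*-\btheta\|\lesssim\sqrt{m/N}=\omega^{3/8}.
\]
\end{lem}

\begin{proof}
Write $\xi=Xa+r$ as in Lemma~\ref{lem:spreading}. By \eqref{eq:xi}, $\|a\|+\|r\|_\infty\lesssim\omega^{3/8}$, so both norms are $o(d)$. Also $\|r\|\le\|\xi\|+\|Xa\|\lesssim\sqrt m$.

At $\theta_1=\btheta-a$ we have $u_j(\theta_1)=v_j+r_j$, whose absolute value is at most $L+1$. The calculation following \eqref{eq:wbound} shows that $\nabla^2F(\theta_1)$ is admissible, and hence is at least $cNI$. Since $\Phi(\btheta)=0$,
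\[
\|\nabla F(\theta_1)\|=\Bigl\|\sum_j\{q_j(v_j+r_j)-q_j(v_j)\}x_j\Bigr\|
\le C\sqrt NL\|r\|\lesssim\sqrt{Nm}.
\]
Now apply Lemma~\ref{lem:cubic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Split the sequence according to whether $\Lambda<1/2$ or $\Lambda\ge1/2$. In the first case, Section~\ref{app:existence} shows that $\btheta$ is the unique restricted maximizer. In the second, Lemma~\ref{lem:localization} and $d\ge1/t$ show that restricted maximizers exist and are all within $o(d^3)$ of $\btheta$. The rate follows from \eqref{eq:clipped}.

The identification with the local maximizer in case (a) was proved in Section~\ref{app:existence}. A restricted maximizer with nonsingular Hessian is interior to $\mathcal S$ and is therefore a second-order point. In case (b) this is excluded by Theorem~\ref{thm:threshold}(b), whose proof below does not use the present theorem.

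Finally, $-\nabla^2M_{N,2}=\sum_j\psi''(\eta_j)x_jx_j^\top$ is admissible. By Taylor's theorem and \eqref{eq:moments},
\[
\|\nabla M_{N,2}(\htheta_N)\|\le C\|X\|\Bigl(\sum_ju_j(\htheta_N)^4\Bigr)^{1/2}=O_P(Nd^2).
\]
This proves the statements about the quadratic surrogate.
\end{proof}

\subsection{Nonexistence above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
We keep the notation of Section~\ref{app:localization} and fix $\sigma$ with $1<\sigma<\min(1.1,\liminf\Lambda)$. Steps 1 and 2 establish further events that hold w.h.p. Steps 3 and 4 show that on these events there is no second-order point.

\medskip\noindent\emph{Step 1: a set of extreme observations.}
Let $J$ consist of the first $\lfloor nt^{-20}\rfloor$ indices of site 1. Then $|J|\ge Nt^{-22}$ and $h(|J|)\le p$. Moreover, $L^2\sqrt{p|J|}/n\le t^{-8}\le d^2$, so every $A\subseteq J$ is small. By \eqref{eq:mle} and \eqref{eq:clipped}, for all such $A$,
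\begin{equation}\label{eq:block}
\|\btheta^{-A}-\btheta\|+\max_k\|\ttheta_k^{-A}-\ttheta_k\|
\le C\min\bigl\{t^{-8},\ t^3\sqrt{|A|/N}\bigr\}.
\end{equation}
Put $z'=\ttheta_1^{-J}$ and $z=\btheta^{-J}-z'$. Both depend only on observations outside $J$. By \eqref{eq:displacement}, \eqref{eq:clipped} and \eqref{eq:block},
\[
\|z\|=(1+o(1))d,\qquad\nu^\top z=o(d),\qquad\|z'-\theta_0\|=O(d).
\]
In particular, the cosine of the angle between $z$ and $z'$ tends to zero. Define
\[
V=\{i\in J:|x_i^\top z'-\eta_\star|\le1/t,\ |x_i^\top z+\sigma G|\le d\}.
\]
Condition on the observations outside $J$. After standardization, $(x_i^\top z',x_i^\top z)$ is bivariate normal with correlation $o(1)$. Membership in $V$ requires this pair to fall in a rectangle of area of order $1/t$. On that rectangle the first coordinate is bounded and the second is $-(\sigma+o(1))t$. Its probability is therefore $\omega^{\sigma^2+o(1)}$. Thus $|V|$ is conditionally binomial with mean
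\[
N\omega^{\sigma^2+o(1)}=N^{1-(\sigma^2+o(1))/\Lambda^2}\longrightarrow\infty.
\]
Since $1<\sigma^2<5/4$, Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{eq:V}
V\ne\emptyset,\qquad N\omega^{5/4}\le|V|\le m.
\end{equation}

Let $B$ be the set of $i\in J$ for which
\[
|x_i^\top(\ttheta_1^{-i}-z')|+|x_i^\top(z_i-z)|>1/t.
\]
The two vectors in parentheses are independent of $x_i$. On our events their norms are at most $Ct^{-8}$, by \eqref{eq:block}. The probability that these norm bounds hold and $i\in B$ is at most $4\exp(-ct^{14})$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:B}
|B|\le N\omega^4.
\end{equation}
For $i\in V\setminus B$ we have $\eta_i=x_i^\top\ttheta_1^{-i}+O(\kappa)=\eta_\star+o(1)$. Consequently,
\begin{equation}\label{eq:extreme}
\psi'''(\eta_i)=c_\star+o(1),\qquad g_i=-(\sigma+o(1))G\qquad(i\in V\setminus B).
\end{equation}

\medskip\noindent\emph{Step 2: a test direction.}
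Write $x_i=x_i^\parallel+x_i^\perp$, where $x_i^\parallel$ is the projection onto the plane spanned by $z$ and $z'$. For $i\in V$ we have $\|x_i^\parallel\|\le Ct$. Let $\mathcal G$ be generated by $V$, the observations outside $V$, and $(x_i^\parallel)_{i\in V}$. The responses in $V$ are not included. The plane is determined by observations outside $J$, and membership in $V$ depends only on projections onto it. Hence, given $\mathcal G$, the vectors $(x_i^\perp)_{i\in V}$ are independent standard Gaussian vectors in its orthogonal complement.

Set $\beta_j=0$ for $j\in V$, and define
\[
\beta_j=\psi''(\eta_j^{-V})+\psi'''(\eta_j^{-V})\clip{u_j^{-V}(\btheta^{-V})}\quad(j\notin V),
\qquad H=\sum_j\beta_jx_jx_j^\top.
\]
The matrix $H$ is $\mathcal G$-measurable. Its weights satisfy \eqref{eq:wbound}, so it is admissible. For $j\notin V$,
\[
|q_j'(v_j)-\beta_j|\le CL|\eta_j-\eta_j^{-V}|+C|x_j^\top(\btheta-\btheta^{-V})|,
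\]
while for $j\in V$ the left side is at most $CL$. By \eqref{eq:block} and \eqref{eq:V},
\begin{equation}\label{eq:beta}
\sum_j\{q_j'(v_j)-\beta_j\}^2\lesssim|V|\le m.
\end{equation}

Our test direction is $H^{-1}\sum_{i\in V}x_i^\perp$. Its inner product with $x_j$ is $\tau_j1\{j\in V\}+\zeta_j$, where
\[
\tau_j=x_j^\top H^{-1}x_j^\perp,\qquad
\zeta_j=x_j^\top H^{-1}\sum_{i\in V\setminus\{j\}}x_i^\perp.
\]
For $i\in V$, Lemma~\ref{lem:admissible} applies because $\beta_i=0$. Also $|x_i^\top H^{-1}x_i^\parallel|\le Ct\sqrt p/N=o(\tau)$, since $t^2=o(p)$. Therefore
\begin{equation}\label{eq:taui}
\tau_i=(1+o(1))\tau\qquad(i\in V).
\end{equation}

Put $\varsigma=\sqrt{|V|/N}$. The event that $H$ is invertible and $\|H^{-1}x_j\|^2\le1/N$ is determined by $\mathcal G$ and $x_j$, and it is implied by our earlier events. On it, given $\mathcal G$ and $x_j$, the variable $\zeta_j$ is centered Gaussian with variance at most $\varsigma^2$. Since $E(|Z|-t)_+^2\le\omega$ and $N\omega=o(m)$, Markov's inequality gives $\sum_j(|\zeta_j|/\varsigma-t)_+^2\le m$ w.h.p. It follows that, simultaneously for all $\mu\in\mathbb R^N$,
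\begin{equation}\label{eq:cross}
\Bigl|\sum_j\zeta_j\mu_j\Bigr|\le\varsigma\bigl(t\|\mu\|_1+\sqrt m\,\|\mu\|\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the first-order condition in the test direction.}
Suppose that $\theta^*$ is a second-order point. Write $\Delta=\theta^*-\btheta$, $\Delta_j=x_j^\top\Delta$, and $u_j^*=u_j(\theta^*)=v_j+\xi_j+\Delta_j$. By Lemma~\ref{lem:localization},
\begin{equation}\label{eq:Delta}
\|\Delta\|\lesssim\sqrt{m/N},\qquad\sum_j\Delta_j^2\lesssim m.
\end{equation}
Define $\mu_j=q_j(u_j^*)-q_j(v_j)-\beta_j\Delta_j$. Subtracting $\Phi(\btheta)=0$ from $\nabla F(\theta^*)=0$ gives the exact identity
\begin{equation}\label{eq:identity}
H\Delta+X^\top\mu=0.
\end{equation}
Since $q_j$ is quadratic,
\[
\mu_j=q_j'(v_j)\xi_j+\{q_j'(v_j)-\beta_j\}\Delta_j+\tfrac12\psi'''(\eta_j)(\xi_j+\Delta_j)^2.
\]
We have $|q_j'(v_j)|\le CL$. Thus \eqref{eq:xi}, \eqref{eq:beta}, \eqref{eq:Delta} and the Cauchy--Schwarz inequality give $\|\mu\|_1\lesssim m$. By \eqref{eq:identity}, $\|X^\top\mu\|\le CN\|\Delta\|\lesssim\sqrt{Nm}$. Since $m\le N$, \eqref{eq:nsp} then gives $\|\mu\|\lesssim\sqrt m$.

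For $i\in V$ let $T_i=\Delta_i+\tau_i\mu_i$. Taking the inner product of \eqref{eq:identity} with the test direction yields
\[
\sum_{i\in V}T_i=\sum_{i\in V}(x_i^\parallel)^\top\Delta-\sum_j\zeta_j\mu_j.
\]
By \eqref{eq:V}, \eqref{eq:B}, \eqref{eq:cross} and \eqref{eq:Delta},
\begin{align*}
\sum_{i\in V}|(x_i^\parallel)^\top\Delta|&\lesssim|V|\,\omega^{3/8},\\
\Bigl|\sum_j\zeta_j\mu_j\Bigr|&\lesssim\varsigma m=|V|\frac m{\sqrt{N|V|}}\le|V|\,\omega^{1/8},\\
\sum_{i\in V\cap B}|T_i|&\lesssim\sqrt{|B|m}\le N\omega^2\le|V|\,\omega^{3/4}.
\end{align*}
We conclude that
\begin{equation}\label{eq:balance}
\sum_{i\in V\setminus B}T_i=o(|V|).
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
Let $i\in V\setminus B$. Since $\beta_i=0$ and $\Delta_i=u_i^*-\bar u_i$,
\[
T_i=\{u_i^*+\tau_iq_i(u_i^*)\}-\{\bar u_i+\tau_iq_i(v_i)\}.
\]
By \eqref{eq:loo}, \eqref{eq:extreme} and \eqref{eq:taui}, the second term in braces equals $-(\sigma+o(1))G$. The first is a value of a quadratic with positive leading coefficient. Whatever $u_i^*$ may be, it is at least
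\[
\min_{u\in\mathbb R}\{u+\tau_iq_i(u)\}
=\tau_i\{\psi'(\eta_i)-y_i\}-\frac{\{1+\tau_i\psi''(\eta_i)\}^2}{2\tau_i\psi'''(\eta_i)}
=-(1+o(1))G.
\]
Hence $T_i\ge(\sigma-1-o(1))G$ uniformly over $V\setminus B$. By \eqref{eq:V} and \eqref{eq:B}, $|V\setminus B|=(1-o(1))|V|>0$. Since $\sigma>1$ and $G\to\infty$, this contradicts \eqref{eq:balance}. There is therefore no second-order point.
\end{proof}

\end{document}
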